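# MINIMAX ACQUISITION FOR MANY TARGETS UNDER A SHARED BOUNDED BIAS: RANDOM PORTFOLIOS AND A LOGARITHMIC BARRIER

Claude

*Autonomous unpublished manuscript*

## Abstract

An automatic judge usually scores many systems, and its errors are shared among their scores. We study how to divide a budget among Gaussian sources to estimate $q$ targets under squared Euclidean loss, when the shared bias lies in a known symmetric compact convex set. Covariances are known, purchases are perfectly divisible, and the allocation is chosen before any data are seen. For one target, a convex program for affine estimators comes within $5/4$ of the minimax optimum. For $q$ targets, affine estimators can lose a factor of order $q$. We show that the problem over all estimators is governed by a factor of order $\log q$, in three senses. First, this is the largest factor by which the minimax risk can fail to be convex in the allocation. Second, it is the largest factor by which a random allocation can beat every deterministic one. Third, for each sufficiently large fixed $q$ and polyhedral bias sets, it is the best approximation ratio attainable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The upper bounds do not depend on the bias dimension or the number of sources.

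## 1 Introduction

An evaluation campaign rarely estimates a single number. It compares many models, tasks or subpopulations using a few human ratings and many automatic ones. The same judges serve every comparison, so a calibration measurement bought for one target can improve the others. The budget must therefore be allocated jointly.

Prediction-powered inference corrects automatic scores with trusted labels (Angelopoulos et al., 2023), and MultiPPI allocates a budget among predictors with unrestricted bias (Cowen-Breen et al., 2026). Anonymous (2027) adds a known bound on a shared bias and takes the minimax risk over all estimators as the design criterion. That work treats one target, or several with unrelated biases. Its criterion need not be convex, but the affine risk is convex and within $5/4$ of it, by the theorem of Donoho (1994).

When several targets share the bias, the affine comparison fails. This leaves three basic questions open. Is a mixture of good portfolios still good? Can it pay to choose a portfolio at random, although purchases are already divisible? Can a good portfolio be computed?

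We answer all three, up to absolute constants in the worst case. The setting is Gaussian with known covariances, squared Euclidean loss, nonadaptive continuous allocations, and a symmetric compact convex bias set.

Our main contributions are:

- **Near-convexity.** Replacing a random allocation by its mean multiplies the minimax risk by at most $C\log(2q)$. The risk is therefore convex up to this factor.
- **The value of random portfolios.** The factor is sharp, already for $\ell_1$ balls. For large $q$, splitting the budget among individually good sources can lose a factor of order $\log q$. In another instance, spending everything on one random source beats every deterministic allocation by this order.
- **A computational threshold.** For fixed $q$ and polyhedral bias sets, we compute in polynomial time an allocation and an estimator within $C\log(2q)$ of optimal. For every large fixed $q$, a factor $c\log q$ is unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if only the allocation must be computed and estimation is free.

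Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $|\cdot|$ is the Euclidean norm.

## 2 Observation model and minimax risk

### 2.1 Observation types and information

The parameter is $\xi=(\theta,\delta)\in\Theta=\mathbb R^q\times K$. The set $K\subset\mathbb R^d$ is compact and convex, satisfies $K=-K$, and has gauge $\|\cdot\|_K$. An observation of type $i\in\{1,\dots,m\}$ has law $\mathcal N(F_i\xi,\Sigma_i)$, and purchases are independent. Trusted labels, predictions, correlated pairs and calibration-only measurements all have this form.

Let $A_i\succeq0$ be the information obtained by spending the whole budget on type $i$. An allocation is a point $x$ of the simplex $\Delta_m$. It yields the sufficient statistic

$$U\sim\mathcal N(M(x)\xi,M(x)),\qquad M(x)=\sum_i x_iA_i .$$

An instance is *polyhedral* if the $A_i$ are rational and $K$ is presented as $\{\delta: G\delta+G'u\le b\text{ for some }u\}$ with rational data.

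### 2.2 Fixed and random allocations

A random allocation is a probability measure $\nu$ on $\Delta_m$. The estimator sees the drawn allocation, but the parameter cannot depend on it. Define

$$\mathcal R(\nu)=\inf_{\widehat\theta}\sup_{\xi\in\Theta}\int \mathbb E_\xi|\widehat\theta(x,U)-\theta|^2\,\nu(dx),$$

where the infimum is over all measurable estimators. Write $\mathcal R(x)$ when $\nu$ is the point mass at $x$, and put

$$V=\inf_x\mathcal R(x),\qquad V^{\rm rand}=\inf_\nu\mathcal R(\nu),\qquad \bar x_\nu=\int x\,\nu(dx).$$

### 2.3 Affine estimation

A standard example shows why a new criterion is needed. Let $K$ be the unit ball of $\ell_1^q$. Kashin (1977) provides a projection $P$ of rank at most $q/2$ such that $|z|\le C\|z\|_1/\sqrt q$ on its kernel. Observe $\theta+\delta$ and $P\delta$ with vanishing noise. Fitting $\delta$ within $K$ gives limiting risk at most $C/q$.

A linear rule with finite risk has bias $(I-HP)\delta$ for some matrix $H$, and an intercept does not help. Its worst squared bias is at least $\|I-HP\|_F^2/q\ge1/2$. Affine estimation thus loses a factor of order $q$.

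Affine rules remain useful for single directions. For $y\ne0$ and an integer $k\ge1$, define

$$J_k(y;x)=\min\Big\{\tfrac1k\,\xi^\top M(x)\xi+\|\delta\|_K^2:\ \langle y,\theta\rangle=1\Big\},\tag{1}$$

where $\delta$ ranges over the span of $K$. This function is concave in $x$. For $q=k=y=1$ and $K=[-h,h]$, it is the criterion $J_h$ of Anonymous (2027). If $J_k(y;x)>0$ and $\xi_*$ attains (1), we estimate $\langle y,\theta\rangle$ by

$$W_{k,y}=\frac{\xi_*^\top U}{kJ_k(y;x)}.\tag{2}$$

## 3 Optimal budget allocation

### 3.1 Information profiles

Let $k_*$ be the least power of two with $k_*\ge q^2$, and let $\mathcal K=\{1,2,4,\dots,k_*\}$. Let $\mathcal Y$ consist of the nonzero points of $(4q^2)^{-1}\mathbb Z^q$ in the unit ball. Every unit vector is within $1/(4q)$ of $\mathcal Y$, and

$$|\mathcal K|\le2\log_2(2q),\qquad |\mathcal Y|\le(8q^2+1)^q\le16^{k_*}.$$

A *profile* is an array $h_{k,y}\in\{1,\dots,q\}$ indexed by $\mathcal K\times\mathcal Y$. It specifies a tolerance for each direction and each moment order. It defines norms $\|z\|_{(k)}=\max_y|\langle y,z\rangle|/h_{k,y}$, with unit balls $P_k$. We call the profile *admissible* if each $P_k$ can be covered by $2^k$ Euclidean balls of radius $4$. Set

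$$\Gamma_h(x)=\min_{k,y}h_{k,y}^2J_k(y;x),\qquad \Gamma(x)=\max_{h\text{ admissible}}\Gamma_h(x).$$

Each $\Gamma_h$ is concave, and the finite list of admissible profiles depends only on $q$.

**Proposition 1 (Profile bounds).**

1. *Every random allocation satisfies $\mathcal R(\nu)\ge1/\{3000\,\Gamma(\bar x_\nu)\}$.*
2. *Each admissible profile has rational weights $\lambda_{k,y}\ge0$, independent of the instance, with the following property. If $\Gamma_h(x)>0$, any estimator that minimizes*
$$F(a)=\sum_{k,y}\lambda_{k,y}\left\{\frac{\Gamma_h(x)\,(W_{k,y}-\langle y,a\rangle)^2}{4h_{k,y}^2}\right\}^{k},\qquad a\in\mathbb R^q,\tag{3}$$
*to additive accuracy one has worst-case risk at most $C\log(2q)/\Gamma_h(x)$.*

The estimator reconciles the scalar estimates (2) by minimizing a convex polynomial in $q$ variables.

### 3.2 Convexity and randomization

**Theorem 2 (Nonconvexity and the value of randomization).** *For every instance and every random allocation,*

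$$\mathcal R(\bar x_\nu)\le C\log(2q)\,\mathcal R(\nu).\tag{4}$$

*In particular, $V\le C\log(2q)V^{\rm rand}$, and every convex combination of allocations satisfies*

$$\mathcal R\Big(\sum_t\alpha_tx^{t}\Big)\le C\log(2q)\sum_t\alpha_t\mathcal R(x^{t}).$$

*Both consequences are sharp. For every $q$ above an absolute constant, there are instances of each of the following kinds in which $K$ is an $\ell_1$ ball.*

1. ***Harmful diversification.*** *Every single-type allocation has risk at most $13$, but the equal split has risk at least $c\log q$.*
2. ***Useful randomization.*** *Every deterministic allocation has risk at least $c\log q$, but spending the budget on one uniformly random type has risk at most $19$.*

Under the usual convex design criteria, splitting the budget does at least as well as a lottery over designs. Theorem 2 shows that this principle fails for the minimax criterion, and it gives the exact order of the failure.

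### 3.3 Computing an allocation

**Theorem 3 (Approximation threshold).** *Consider polyhedral instances with $V<\infty$ and a fixed number $q$ of targets.*

1. ***Algorithm.*** *A deterministic polynomial-time algorithm outputs an allocation, an estimator of the form (3), and a number $\widehat v$. The worst-case risk $\widehat{\mathcal R}$ of this procedure satisfies*
$$c\widehat v\le V^{\rm rand}\le V\le\widehat{\mathcal R}\le C\log(2q)\,\widehat v .$$
2. ***Barrier.*** *Suppose $q$ exceeds an absolute constant and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm performs any of the following tasks on all such instances:*
   - *(a) output, with probability at least $2/3$, a number in $[V,\,cV\log q]$;*
   - *(b) output, with probability at least $2/3$, an allocation with $\mathcal R(x)\le cV\log q$;*
   - *(c) sample from a random allocation with $\mathcal R(\nu)\le cV\log q$.*

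The running time may depend arbitrarily on $q$, and there are no integer constraints. The barrier comes from the growing bias dimension, although the approximation ratio depends only on the number of targets.

## 4 A common construction for the lower bounds

All the sharpness and hardness claims follow from one family of instances. Write $\operatorname{rad}(D)=\max_{b\in D}|b|$.

**Proposition 4 (Maskable sources).** *For each $q$ above an absolute constant there are an integer $L\ge c\log q$ and a number $\rho>0$, with $1/\rho$ an integer, such that the following holds. Let $D_1,\dots,D_m$ be symmetric rational polytopes in the unit ball of $\mathbb R^p$, presented as in Section 2.1, and let $\kappa\ge0$ be an integer. One can sample a polyhedral instance with $m$ types, in polynomial time for fixed $q$ and $m$, that has both properties below with probability at least $0.9$.*

1. *Each type $i$ has an estimator that uses only that type and has risk at most $6L$ everywhere. For each parameter there is a vector $a\in[0,1]^m$ with $\sum_ia_i\le\kappa$ such that estimator $i$ has risk at most $13$ at that parameter whenever $a_i\operatorname{rad}(D_i)\le\rho$.*
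2. *Let $I$ be any set of at most $\kappa$ indices with $\operatorname{rad}(D_i)=1$ for $i\in I$. There is a prior under which every allocation with $x_i\le\rho$ for all $i\notin I$ has Bayes risk at least $L/16$.*

One can read $a_i$ as the amount of bias used to mask source $i$. The construction has three parts.

First, the target is confounded with a path in a tree of depth $L$. Each unidentified level costs about one unit of risk. Lower levels of the tree emit signals that are too weak to decode, but whose energies locate the higher levels.

Second, energy is detected through squared norms. The information in this test is quadratic in the budget share, so many small purchases are nearly worthless. This is the source of the nonconvexity.

Third, a chain of nuisance signals carries each energy from a block of bounded dimension to a block of large dimension. Each nuisance adds the same normalized energy to two consecutive blocks, so it cancels from an alternating sum. The only way to defeat the measurement is to add energy at the far end, and this requires a long vector in $D_i$. Section C gives the details.

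## 5 Examples and allocation analysis

In both examples take $p=1$ and $D_i=[-1,1]$, and fix an instance with the properties in Proposition 4. Its bias set is a symmetric polytope, hence a linear image of an $\ell_1$ ball. Composing the loadings with this linear map makes $K$ an $\ell_1$ ball and changes no risk.

**Example 5 (Harmful diversification).** Take $\kappa=0$ and $m=1/\rho$. Then $a=0$, so every single-type allocation has risk at most $13$. The equal split has $x_i=\rho$ for all $i$. Property 2 with $I=\varnothing$ gives it risk at least $L/16$.

**Example 6 (Useful randomization).** Take $\kappa=1/\rho$ and $m=L/\rho^2$. For any allocation, the set $I=\{i:x_i>\rho\}$ has fewer than $\kappa$ elements. Hence $V\ge L/16$. At any parameter, at most $\rho^{-2}$ indices have $a_i>\rho$. A uniformly random type therefore has risk at most

$$13+6L\rho^{-2}/m=19.$$

In Example 6, the bias can mask the few sources on which a fixed allocation concentrates, and a dispersed allocation learns too little. A random choice is both concentrated and unpredictable.

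## 6 Related work

**Acquisition with biased sources.** The model and the all-estimator criterion come from Anonymous (2027), who determines the scalar spending regimes and proves the $5/4$ guarantee for intervals and ellipsoids. Cowen-Breen et al. (2026) allow unrestricted prediction bias. Harding et al. (2026) study budgeted collection from sources whose populations differ.

**Estimation over convex sets.** The scalar rules (2) follow Donoho (1994). Juditsky & Nemirovski (2018) prove near-optimality of linear rules for vector targets over sets described by quadratic constraints. Their polyhedral estimates (2020) combine scalar linear estimates, and (3) borrows this idea. Packing bounds and entropy characterizations of minimax rates are classical (Yang & Barron, 1999). Neykov (2022) gives such a characterization for directly observed convex Gaussian models. Our multiscale quantization is a form of chaining (Dudley, 1967).

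**Randomized design.** Approximate design theory mostly uses convex criteria (Pukelsheim, 2006). Minimax arguments for randomization are known when experimental units are indivisible (Wu, 1981; Waite & Woods, 2022). The gain in Theorem 2 occurs with divisible purchases and optimal estimation on both sides.

**Computational barriers.** Design is known to be hard under combinatorial constraints (Bansal & Xu, 2026). Kandiros et al. (2026) conjecture hardness of the minimax risk in network experiments. Neykov (2025) gives a barrier to efficient estimation in growing target dimension under a low-degree conjecture. Theorem 3 concerns continuous allocations and fixed target dimension. Its proof uses the hardness of norm maximization (Bellare & Rogaway, 1995; Brieden, 2002), soft covering (Wyner, 1975; Han & Verdú, 1993), superposition codes (Joseph & Barron, 2012), and Gaussian energy detection (Ingster & Suslina, 2003).

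## 7 Conclusion

For Gaussian acquisition with $q$ targets and a symmetric convex bias bound, the worst-case nonconvexity and the worst-case value of randomization both have order $\log q$. For large fixed $q$, so does the best polynomial-time approximation ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These results identify orders of growth only. The constants are large, the extremal instances have very high bias dimension, and the algorithm's dependence on $q$ is severe. Asymmetric bias sets and sequential acquisition are not covered.

## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. Minimax acquisition under a shared bounded bias: Critical windows and sparse portfolios. Submitted to ICLR, 2027.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

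N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 69, 1995.

A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 28, 2002.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. *ICLR*, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1, 1967.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39, 1993.

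M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inform. Theory*, 58, 2012.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 46, 2018.

A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 14, 2020.

V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 11, 1977.

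M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.

M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 24, 1995.

F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.

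T. W. Waite and D. C. Woods. Minimax efficient random experimental design strategies with application to model-robust design for prediction. *J. Amer. Statist. Assoc.*, 117, 2022.

C. F. Wu. On the robustness and efficiency of some randomized designs. *Ann. Statist.*, 9, 1981.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

## A Appendix overview

Section B proves Proposition 1, Theorem 2 and the algorithmic half of Theorem 3. Section C proves Proposition 4. Section D derives the computational barrier.

## B Proofs for optimal budget allocation

### B.1 A good random allocation supports a profile

We prove part 1 of Proposition 1. Assume $\mathcal R(\nu)<\infty$, fix $v>3000\,\mathcal R(\nu)$, and put $\bar M=M(\bar x_\nu)$. Consider the symmetric convex sets

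$$E_k=\big\{\theta/\sqrt v:\ \xi^\top\bar M\xi/k+\|\delta\|_K^2\le1\text{ for some }\delta\big\}.$$

By homogeneity, the support function of $E_k$ is $\sigma_k(y)=\{vJ_k(y;\bar x_\nu)\}^{-1/2}$.

*Step 1: packing.* Suppose $E_k$ contains $2^k$ points at pairwise distance at least one. Divide the corresponding parameters by ten. This gives $\xi_1,\dots,\xi_{2^k}\in\Theta$ with $\xi_t^\top\bar M\xi_t\le k/100$ and targets at least $\sqrt v/10$ apart.

Call $t$ *quiet* for $x$ if $\xi_t^\top M(x)\xi_t\le k/5$. By Markov's inequality, each $t$ is quiet with $\nu$-probability at least $0.95$. Fix $x$ and a test with disjoint acceptance regions $S_t$. The likelihood ratio of $\xi_t$ against $0$ has second moment $\exp(\xi_t^\top M(x)\xi_t)$. Two applications of Cauchy–Schwarz give

$$2^{-k}\sum_{t\text{ quiet}}\mathbb P_{\xi_t}(S_t)\le2^{-k}e^{k/10}\sum_t\mathbb P_0(S_t)^{1/2}\le(e^{1/5}/2)^{k/2}<0.8 .$$

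Every test therefore has average error probability at least $0.15$. Rounding an estimator to the nearest target gives $\mathcal R(\nu)\ge0.15v/400>v/3000$, a contradiction.

Hence $E_k$ is covered by fewer than $2^k$ unit balls. The case $k=1$ and symmetry give $\operatorname{rad}(E_1)\le1/2$. Since $E_k\subset\sqrt kE_1$ and $k<2q^2$, we have $\operatorname{rad}(E_k)\le q$.

*Step 2: the profile.* Put $h_{k,y}=\max\{1,\lceil\sigma_k(y)\rceil\}\le q$. Then $\Gamma_h(\bar x_\nu)\ge1/v$.

Let $z\in P_k$ be at distance $\Delta>0$ from $E_k$. There is a unit vector $u$ with $\langle u,z\rangle\ge\sigma_k(u)+\Delta$. Choose $y\in\mathcal Y$ within $\varepsilon=1/(4q)$ of $u$. Since $|z|\le q+\Delta$,

$$\sigma_k(u)+\Delta-\varepsilon(q+\Delta)\le\langle y,z\rangle\le\sigma_k(y)+1\le\sigma_k(u)+\varepsilon q+1 .$$

Thus $\Delta\le2$, and $h$ is admissible. Letting $v\downarrow3000\,\mathcal R(\nu)$ completes the proof. ∎

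### B.2 Weights for an admissible profile

Fix an admissible profile. Put $\psi_{k,y}(z)=(\langle y,z\rangle/h_{k,y})^{2k}$ and $\Lambda=2304|\mathcal K|$.

**Lemma 7 (Moment comparison).** *If a finitely supported random vector $X$ satisfies $\mathbb E\psi_{k,y}(X)\le1$ for all $k,y$, then $\mathbb E|X|^2\le\Lambda$.*

*Proof. Step 1: compression.* A diameter of $P_k$ is covered by $2^k$ balls of radius $4$, so $\operatorname{rad}(P_k)\le4\cdot2^k$. Suppose a random vector $\eta$ satisfies

$$\mathbb E\|\eta\|_{(k)}^{2k}\le16^k.\tag{5}$$

Cover $8P_k$ by $2^k$ balls of radius $32$. Let $f(\eta)$ be a nearest center when $\eta\in8P_k$, and zero otherwise. Then $f$ takes at most $2^k+1\le2^{2k}$ values, and

$$\mathbb E|\eta-f(\eta)|^2\le32^2+(4\cdot2^k)^2\,8^{2-2k}\,16^k=2048.$$

*Step 2: recursion.* Let $D(n)$ be the least mean squared error of an approximation to $X$ by a function of $X$ with at most $2^n$ values. The optimum is a conditional expectation $\eta$ of $X$ on a partition into at most $2^n$ cells. On a cell of probability $\pi$, Jensen's inequality gives $\psi_{k,y}(\eta)\le1/\pi$ for every $y$. Consequently $\mathbb E\|\eta\|_{(k)}^{2k}\le2^n$.

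For $n=4k$, this is (5). Since $X-\eta$ is orthogonal to all functions of $\eta$,

$$D(2k)\le D(4k)+2048,\qquad k\in\mathcal K.$$

At $k=k_*$, the vector $X$ itself satisfies (5), because $|\mathcal Y|\le16^{k_*}$. Thus $D(2k_*)\le2048$.

Finally, the case $n=2$, $k=1$ gives $\mathbb E|X|^2=D(2)+\mathbb E|\eta|^2\le D(2)+8^2\cdot4$. Summing these bounds yields $\mathbb E|X|^2\le256+2048|\mathcal K|\le\Lambda$. ∎

Lemma 7 bounds a linear functional on a convex set of laws, subject to finitely many linear constraints. The point mass at zero satisfies all the constraints strictly. Lagrange duality therefore gives $\lambda_{k,y}\ge0$ with

$$|z|^2-\sum_{k,y}\lambda_{k,y}\{\psi_{k,y}(z)-1\}\le\Lambda\qquad\text{for all }z\in\mathbb R^q .$$

Taking $z=0$ shows that $\sum\lambda_{k,y}\le\Lambda$. After rounding the weights up to rational numbers,

$$\sum_{k,y}\lambda_{k,y}\le2\Lambda,\qquad |z|^2\le\Lambda+\sum_{k,y}\lambda_{k,y}\psi_{k,y}(z).\tag{6}$$

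### B.3 Risk of the estimator

We prove part 2 of Proposition 1. Write $J=J_k(y;x)$, $M=M(x)$ and $v=1/\Gamma_h(x)$. By (1) and homogeneity, the function

$$\xi\mapsto\tfrac12\big(\xi^\top M\xi/k+\|\delta\|_K^2\big)-J\langle y,\theta\rangle$$

is at least $-J/2$, with equality at $\xi_*=(\theta_*,\delta_*)$. Its directional derivatives at $\xi_*$ along $\pm\xi$ are therefore nonnegative. For $\xi\in\Theta$, this gives

$$\big|\xi_*^\top M\xi/k-J\langle y,\theta\rangle\big|\le\|\delta_*\|_K\le\sqrt J .$$

So $W_{k,y}$ has absolute bias at most $J^{-1/2}$. Its variance is $\xi_*^\top M\xi_*/(kJ)^2\le1/(kJ)$. A standard normal variable has $2k$th moment at most $k^k$, and hence

$$\|W_{k,y}-\langle y,\theta\rangle\|_{L^{2k}}\le2J^{-1/2}\le2\sqrt v\,h_{k,y}.$$

It follows that $\mathbb EF(\theta)\le2\Lambda$.

Apply (6) to $z=(\widehat\theta-\theta)/(4\sqrt v)$. Convexity of $t\mapsto t^{2k}$ gives

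$$\frac{|\widehat\theta-\theta|^2}{16v}\le\Lambda+\frac{F(\theta)+F(\widehat\theta)}2\le\Lambda+F(\theta)+\frac12 .$$

The risk is at most $64\Lambda v\le C\log(2q)\,v$. ∎

### B.4 Proof of Theorem 2

Combining the two parts of Proposition 1 gives (4), and hence the bound on $V$. Let $\nu$ put mass $\alpha_t$ on $x^t$. Using a nearly minimax estimator for each $x^t$ shows that $\mathcal R(\nu)\le\sum_t\alpha_t\mathcal R(x^t)$. This proves the bound for convex combinations. Examples 5 and 6 give the two sharpness statements. ∎

### B.5 Proof of Theorem 3, part 1

For fixed $q$, the admissible profiles and their weights form a finite table, which is part of the algorithm.

The condition $\|\delta\|_K\le t$ is expressed by $G\delta+G'u\le tb$ and $t\ge0$. Thus (1) is a rational convex quadratic program, solvable exactly in polynomial time (Kozlov et al., 1980). A minimizer gives the supergradient $(\xi_*^\top A_i\xi_*/k)_i$. We therefore have value and supergradient oracles for each $\Gamma_h$.

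Each $\Gamma_h$ is concave and nonnegative. Its value at the equal split is at least $1/m$ times its maximum, and imposing $x_i\ge1/(2m)$ loses at most a factor two. On this smaller simplex, the ellipsoid method finds a point within a further factor two in polynomial time (Grötschel et al., 1988).

Output the best pair $(h,x)$ found, the estimator (3), and $\widehat v=1/\Gamma_h(x)$. Proposition 1 gives $\widehat v\le12000\,V^{\rm rand}$ and $\widehat{\mathcal R}\le C\log(2q)\widehat v$. ∎

## C Proof of the common construction

### C.1 Two Gaussian facts

For a bounded set $\mathcal W$, let $\omega(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}|\langle g,w\rangle|$, where $g$ is standard Gaussian. If $G$ has $n$ rows and independent standard normal entries, then with probability at least $1-2e^{-t^2}$,

$$\sup_{w\in\mathcal W}\big||Gw|-\sqrt n|w|\big|\le C\{\omega(\mathcal W)+t\operatorname{rad}(\mathcal W)\}\tag{7}$$

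(Liaw et al., 2017). We also use a second-moment form of soft covering.

**Lemma 8 (Soft covering).** *Let $b_1,\dots,b_N$ be pairwise orthogonal, possibly zero, with $|b_t|^2\le\beta$. Let $c_1,\dots,c_N$ be independent $\mathcal N(0,\Sigma)$ vectors. Then*

$$\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_t\mathcal N((b_t,c_t),I),\ \mathcal N(0,I)\otimes\mathcal N(0,I+\Sigma)\Big)\le\Big(\frac{e^{\beta+\operatorname{tr}\Sigma}}N\Big)^{1/2}.$$

*Proof.* Let $Q$ be the second law, and let $\ell_t$ be the density of the $t$th component relative to $Q$. Gaussian integration gives $\mathbb E\int\ell_t\ell_{t'}\,dQ=1$ for $t\ne t'$, and $\mathbb E\int\ell_t^2\,dQ=e^{|b_t|^2}\det(I+\Sigma)$. The expected $\chi^2$ divergence is therefore at most $e^{\beta+\operatorname{tr}\Sigma}/N$. The claim follows from $\mathrm{TV}\le\sqrt{\chi^2}$ and Jensen's inequality. ∎

### C.2 The instance

Let $\gamma$ be a large absolute constant that is a power of $16$. The constants $C$ in this section do not depend on $\gamma$. For $L\ge4$, put

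$$H_k=\gamma^{L+k},\qquad N_k=256^{H_k},\qquad k=1,\dots,L.$$

**The tree.** Each node at level $k-1$ has $N_k$ children, starting from a root at level zero. Level $k$ has at most $N_k^2$ nodes. Let $\mathcal T$ be the set of nonroot nodes. Let $\mathcal Z\subset\mathbb R^{\mathcal T}$ be the convex hull of the vectors $\pm\mathbf 1_\pi$, where $\pi$ ranges over the paths from the root to a leaf.

Choose $L$ to be the largest integer with $CL^4\gamma^{2L}\le q$. For large $q$, we have $L\ge\max\{4,c\log q\}$. Normalized random sign vectors, slightly rounded, give a rational matrix $\Phi\in\mathbb R^{q\times\mathcal T}$ such that every entry of $\Phi^\top\Phi-I$ is at most $L^{-2}$ in absolute value. Since $\|z\|_1\le2L$ on $2\mathcal Z$,

$$\big||\Phi z|^2-|z|^2\big|\le4,\qquad z\in2\mathcal Z.\tag{8}$$

The bias contains a component $z\in\mathcal Z$. The observations include

$$S=\theta+\Phi z+\mathcal N(0,I_q/q),\qquad X_v=z_v+\mathcal N(0,1/H_k)\quad(v\text{ at level }k).$$

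**Meters.** There is one *meter* for each pair $(u,k)$, where $u$ is a node at a level $j$ with $1\le j<k\le L$. Write $r=k-j$. At most $LN_j^2$ meters have a given $j$. At most $2N_{k-1}^2\le e^{H_k}$ have a given $k$. We describe one meter and suppress its index.

Its input $w_0$ is the restriction of $z$ to the level-$k$ descendants of $u$. This vector lies in an $\ell_1$ unit ball $\mathcal W_0$. Put $T=\max\{m,\lceil\log_{16}p\rceil\}$. The meter has its own nuisance vectors

$$w_l\in\mathcal W_l=4^{-l}\big(B_1^{N_k^{l+1}}\big)^{16^l},\qquad l=1,\dots,T,$$

where $B_1^N$ is the unit ball of $\ell_1^N$. For each type $i$, it also has a *mask*

$$w^{(i)}\in a_i\mathcal W^{(i)},\qquad \mathcal W^{(i)}=4^{-T}\big(B_1^{N_k^{T+1}}(D_i)\big)^{16^T}.$$

Here $B_1^N(D)$ is the convex hull of $N$ copies of $D$ placed in orthogonal coordinate blocks. We call the factors of these products *sections*. All the sets $\mathcal W_l$ and $\mathcal W^{(i)}$ have radius at most one.

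Define

$$s_l=16^l2^{-r}H_k,\qquad n_l=64^l\gamma^{r/2}H_k\ \ (l<T),\qquad n_T=256^T\gamma^{r/2}H_k .$$

The meter has *internal* blocks $Y_l$, for $0\le l<T$, and one *terminal* block $Y^{(i)}_T$ for each type:

$$Y_l=\sqrt{s_l/n_l}\;G_l(w_l,w_{l+1})+\mathcal N(0,I_{n_l}),$$

$$Y_T^{(i)}=\sqrt{s_T/n_T}\;G_T^{(i)}(w_T,w^{(i)})+\mathcal N(0,I_{n_T}).$$

All the matrices have independent standard normal entries. They are drawn once, when the instance is created. All observation noises are independent.

**Bias set and types.** The bias $\delta$ lists $z$ together with all nuisance vectors and masks. The set $K$ imposes the constraints above for some $a\in[0,1]^m$, common to all meters, with $\sum_ia_i\le\kappa$. It is a symmetric polytope.

Spending the whole budget on type $i$ returns $S$, all $X_v$, all internal blocks, and terminal $i$ of every meter. An allocation $x$ therefore gives the nonterminal data at full precision. It gives terminal $i$ with its mean multiplied by $\sqrt{x_i}$.

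### C.3 Estimation from an unmasked source

*Step 1: preservation of energy.* Standard bounds on Gaussian maxima give

$$\omega(\mathcal W_l)\le C4^l\sqrt{(l+1)H_k},\qquad \omega(\mathcal W^{(i)})\le C4^T\big(\sqrt p+\sqrt{(T+1)H_k}\big)\le C16^T\sqrt{H_k}.$$

Apply (7) to each block, with $t^2=3(l+1)H_k$. A meter has at most $l+1$ blocks of index $l$, because $m\le T$. The total failure probability is at most $\sum_k4e^{-2H_k}<0.01$.

Put $\varepsilon_l=2^{-l}\sqrt{l+1}$ for $l<T$, and $\varepsilon_T=1$. Outside the failure event, every block matrix $G$ of index $l$ satisfies

$$\big||G(w,w')|^2/n_l-|w|^2-|w'|^2\big|\le C\varepsilon_l\gamma^{-r/4}\tag{9}$$

for all its feasible arguments. Fix such matrices.

*Step 2: reading a meter.* Fix $i$ and write $Y_T=Y_T^{(i)}$. By (9), the mean $b_l$ of $Y_l$ has $|b_l|^2\le3s_l\le3n_l$. For $t\le n_l$, Gaussian and chi-square tail bounds give

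$$\big||Y_l|^2-n_l-|b_l|^2\big|\le C\sqrt{n_lt}$$

with probability at least $1-4e^{-t}$. Use $t=20(l+1)H_j$ for $l<T$, and $t=20H_j$ for $l=T$. Since $H_k=\gamma^rH_j$, the right side is at most $C\varepsilon_l2^r\gamma^{-r/4}s_l$. These bounds hold for all meters, except with probability at most

$$\sum_j12LN_j^2e^{-20H_j}\le1/L.$$

Define the reading

$$\mathcal E=\sum_{l=0}^T(-1)^l\frac{|Y_l|^2-n_l}{s_l}.$$

The energies $|w_1|^2,\dots,|w_T|^2$ cancel, and $\sum_l\varepsilon_l\le C$. For $\gamma$ large enough,

$$\big|\mathcal E-|w_0|^2-(-1)^T|w^{(i)}|^2\big|\le C2^r\gamma^{-r/4}\le4^{-r}/4 .$$

We will choose $\rho\le2^{-L-1}$. If $a_i\operatorname{rad}(D_i)\le\rho$, then $|w^{(i)}|\le\rho$. With probability at least $1-1/L$, every meter then satisfies

$$\big|\mathcal E-|w_0|^2\big|\le4^{-r}/2.\tag{10}$$

*Step 3: the estimator.* Flag a node $u$ if some meter $(u,k)$ reads at least $4^{-r}$. Put $\widetilde z_u=X_u$ at flagged nodes, and $\widetilde z_u=0$ elsewhere. Let $\widehat z$ be the Euclidean projection of $\widetilde z$ onto $\mathcal Z$, and output $\widehat\theta=S-\Phi\widehat z$.

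By (8) and independence, the risk is at most $5+\mathbb E|\widehat z-z|^2$. Since $|\widehat z-z|^2\le4L$, the risk never exceeds $6L$.

Assume (10), and write $z=\sum_\pi\alpha_\pi\mathbf 1_\pi$ with $\sum_\pi|\alpha_\pi|\le1$. A flagged node $u$ has a meter with $|w_0|\ge2^{-L}$, so $\sum_{\pi\ni u}|\alpha_\pi|\ge2^{-L}$. Each level thus has at most $2^L$ flagged nodes. The noise in $X$ is independent of the flags. Flagged nodes therefore contribute at most $L2^L/H_1\le1/2$ to the expected squared error of $\widetilde z$.

If $u$ is unflagged, every descendant $v$ lying $r$ levels below it has $|z_v|\le\sqrt{3/2}\,2^{-r}$. Apply this to the first unflagged node on each path:

$$\sum_{v\text{ unflagged}}z_v^2=\sum_\pi\alpha_\pi\sum_{v\in\pi\text{ unflagged}}z_v\le1+\sqrt{3/2}\sum_{r\ge1}2^{-r}<\frac52 .$$

Projection does not increase the error, and failure of (10) contributes at most $4$. The risk is at most $5+3+4=12$. This proves property 1.

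### C.4 A prior that hides the path

For each $D_i$ of radius one, fix a unit vector in $D_i$ independently of the random matrices. Given $I$, take $a=\mathbf 1_I$ and define a prior $\Pi_+$ as follows.

Draw a uniform path $\pi=(v_1,\dots,v_L)$. Put $z=\mathbf 1_\pi$ and $\theta=-\Phi z$, so that $S$ is pure noise. In meter $(u,k)$, switch on the $w_l$ with even $l\ge2$ if $u\in\pi$, and those with odd $l$ otherwise. Treat the masks $w^{(i)}$, $i\in I$, as having index $T+1$. All other nuisance vectors and masks are zero.

When a vector is switched on, each of its sections independently takes a uniformly random basis vector, before scaling. A mask section takes a uniformly placed copy of the fixed unit vector.

We show that the data are nearly a centered Gaussian vector.

*Step 1: replacing the sections.* First observe every terminal at full precision, and condition on $\pi$. An active section of $w_l$ adds to the data one of $N_k^{l+1}$ independent Gaussian codewords. In each block of index $l'$ that contains $w_l$, the codeword covariance is $16^{-l}(s_{l'}/n_{l'})I$. Its total trace is at most $(l+1)H_k$; for $l=T$, this uses $m\le T$. The same description applies to mask sections, with $l=T$.

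By Lemma 8, replacing this contribution by a fresh Gaussian vector of the same covariance costs at most $e^{-2(l+1)H_k}$ in expected total variation. The other independent summands cannot increase this cost. We can therefore replace the sections one at a time.

A meter has at most $(l+1)16^l$ sections with a given $l$, masks included. Summing over all sections that could be active, in all meters, gives expected cost at most

$$\sum_ke^{H_k}\sum_{l\ge1}(l+1)16^le^{-2(l+1)H_k}\le\sum_ke^{-H_k}.\tag{11}$$

After these replacements, the blocks are independent given $\pi$. By the parity rule, a block of index $l$ has law $\mathcal N(0,(1+s_l/n_l)I)$, with two exceptions:

- Block zero of a meter with $u\in\pi$ carries the codeword of $v_k$.
- A terminal $i\notin I$ has covariance either $I$ or $(1+s_T/n_T)I$.

*Step 2: small purchases.* To pass to allocation $x$, multiply terminal $i$ by $\sqrt{x_i}$ and add independent $\mathcal N(0,(1-x_i)I)$ noise. This does not increase total variation. A terminal $i\notin I$ now has covariance $I$ or $(1+x_is_T/n_T)I$. Its Kullback–Leibler divergence from $\mathcal N(0,I)$ is at most

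$$\frac{x_i^2s_T^2}{4n_T}\le x_i^2H_L .$$

We have $\sum_{i\notin I}x_i^2\le\rho$, and the number of meters depends only on $L$. Choose $\rho\le2^{-L-1}$ sufficiently small as a function of $L$, with $1/\rho$ an integer. By Pinsker's inequality, replacing all these terminals by standard Gaussians costs at most $0.05$.

*Step 3: removing the path.* Proceed through $k=L,L-1,\dots,1$. Condition on $v_1,\dots,v_{k-1}$. The remaining data that depend on $v_k$ are the level-$k$ observations $X_v$ and block zero of the meters $(v_j,k)$, $j<k$.

With the noise standardized, the $N_k$ possible means have orthogonal parts of squared norm $H_k$. They also have independent Gaussian parts, whose covariance has trace at most $\sum_{r\ge1}2^{-r}H_k=H_k$. Lemma 8 replaces these data by independent centered Gaussians, at expected cost at most $e^{-H_k}$. Each such block zero then has the same law as in a meter off the path. We average the cost over $v_1,\dots,v_{k-1}$.

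After the last step, the data have a centered Gaussian law that does not involve $\pi$.

*Step 4: testing.* The sum of the costs in (11) and Step 3 depends only on the random matrices, and not on $I$ or $x$. Its expectation is at most $2\sum_ke^{-H_k}$. By Markov's inequality, it is at most $0.05$ with probability at least $0.99$.

On this event, the data law under $\Pi_+$ is within $0.1$ of a symmetric law, for all permitted $I$ and $x$. The data law under the reflected prior $\Pi_-$ is within $0.1$ of the same law. The two data laws are therefore less than $1/2$ apart.

By (8), targets from the two priors have squared distance

$$|\Phi(\mathbf 1_\pi+\mathbf 1_{\pi'})|^2\ge2L-4\ge L.$$

Every test between the priors has average error at least $1/4$. Under $(\Pi_++\Pi_-)/2$, the Bayes risk is thus at least $(L/4)(1/4)=L/16$. This proves property 2.

### C.5 Size and rational data

For fixed $q$ and $m$, all dimensions are exponential in $T$ and hence polynomial in $p$. The set $K$ has a linear description of polynomial size, using one scale variable for each coordinate or copy of $D_i$ in a section.

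It suffices to sample the meter loadings to polynomially many bits, so that the joint mean changes by at most $1/(100L)$ throughout $K$. Every data law then changes by at most this amount in total variation. The bound $12$ becomes at most $13$, while the bounds $6L$ and $L/16$ are unchanged. Both properties hold with probability at least $0.9$. ∎

## D Proof of the computational barrier

### D.1 Encoding satisfiability as a radius

We use the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998) in the following form. For each fixed $\rho>0$, a formula can be converted in polynomial time into a left-regular bipartite graph, with finite label sets and a map $\phi_{uv}$ from left labels to right labels on each edge. A labeling satisfies edge $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\rho^2$.

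The next lemma is a symmetric version of the known hardness of norm maximization (Bellare & Rogaway, 1995; Brieden, 2002).

**Lemma 9 (Radius gap).** *For fixed $\rho>0$, a formula can be converted in polynomial time into a symmetric rational polytope $D$ in a Euclidean unit ball, presented as in Section 2.1. Its radius is one if the formula is satisfiable, and at most $\rho$ otherwise.*

*Proof.* By taking disjoint copies of the graph, assume that there are $n^2$ left vertices. Let $D$ consist of the vectors $(b_{u,\alpha}/n)$ satisfying two conditions:

- $\sum_\alpha|b_{u,\alpha}|\le1$ for every left vertex $u$.
- There are probability vectors $p_v$ with $|b_{u,\alpha}|\le p_v(\phi_{uv}(\alpha))$ for all edges $uv$ and left labels $\alpha$.

This set lies in the unit ball, and a labeling that satisfies all edges gives a unit vector.

Conversely, take a point of $D$. Label the vertices independently, giving $u$ the label $\alpha$ with probability at least $|b_{u,\alpha}|$ and labeling $v$ according to $p_v$. Edge $uv$ is satisfied with probability at least $\sum_\alpha b_{u,\alpha}^2$. By left-regularity, the expected satisfied fraction is at least the squared norm of the point. ∎

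### D.2 Proof of Theorem 3, part 2

Choose the constant in the theorem so that $13c\log q<L/48$.

*Step 1: the value.* Apply Proposition 4 with $m=\kappa=1$ to the polytope from Lemma 9. With probability at least $0.9$, a satisfiable formula gives $V\ge L/16$ and an unsatisfiable one gives $V\le13$. An algorithm for task (a) would decide satisfiability with probability at least $0.6$.

*Step 2: a good allocation gives a short list.* Take $m=\kappa=4/\rho$. Suppose we have $m$ formulas of which exactly one, with index $i_*$, is unsatisfiable. Apply Lemma 9 and Proposition 4. On the successful event, $V\le13$.

Property 2, with $I=\{i:i\ne i_*\}$, gives a single prior under which every allocation with $x_{i_*}\le\rho$ has Bayes risk at least $L/16$. An algorithm for task (b) must therefore output $x_{i_*}>\rho$ with probability at least $2/3$. The same holds for task (c), because

$$\nu(x_{i_*}\le\rho)\,L/16\le\mathcal R(\nu)<L/48.$$

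The list $\{i:x_i>\rho\}$ has fewer than $1/\rho$ elements and contains $i_*$ with overall probability at least $0.6$. Repeat the experiment independently, and keep the indices that occur in at least half the lists. At most $2/\rho=m/2$ indices remain. The probability of losing $i_*$ decreases exponentially with the number of repetitions.

*Step 3: pruning prefixes.* We use the pruning argument for membership-comparable sets (Ogihara, 1995). Let $\varphi$ be a formula in $n$ variables with exactly one satisfying assignment. Starting from the empty prefix, maintain at most $m/2$ distinct prefixes of equal length, one of which begins that assignment.

Extend each prefix by one bit in both ways. For each extension, form the formula stating that $\varphi$ holds and the assignment does not begin with that extension. Exactly one of these formulas is unsatisfiable, namely the one for the correct extension. Pad the collection to size $m$ with satisfiable formulas, and apply Step 2 with $O(\log n)$ repetitions.

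After $n$ rounds, the list contains the satisfying assignment with probability at least $2/3$. Each remaining candidate can be checked directly. This is a randomized polynomial-time algorithm that distinguishes formulas with one satisfying assignment from formulas with none. By Valiant & Vazirani (1986), such an algorithm implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
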